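\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\OO}{\mathsf{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Tight Bounds for Online Piercing Set with Arbitrary Aspect Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{online piercing set} problem, geometric objects arrive one at a time, and each must be pierced on arrival by an irrevocably chosen point of $\IR^d$. For fat objects with sizes in $[1,M]$, the optimal competitive ratio is $\Theta(\log M)$. Bhore, Dey and Singh (2024) proposed to go beyond fatness, starting with axis-aligned boxes and ellipsoids. Their $O(\log M)$ bound, however, needs a bounded aspect ratio.

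We determine the optimal competitive ratio for boxes of arbitrary aspect ratio in every fixed dimension. For rectangles in $\IR^2$, we give a deterministic $O(\log M)$-competitive algorithm. This is optimal, and it answers a question of Alefkhani, Khodaveisi and Mari (2023). For $d\ge3$, we show that no such algorithm exists, even with randomization and unlimited computation: the optimal randomized ratio is $\Theta(\log M\log\log M)$, both for boxes and for axis-aligned ellipsoids. As a consequence, we obtain tight bounds for \emph{online weak $\varepsilon$-nets} of boxes in every fixed dimension.
\end{abstract}

\section{Introduction}

A \emph{piercing set} for a family of objects in $\IR^d$ is a set of points that meets every object. In the \emph{online piercing set} problem, the family is revealed one object at a time. The algorithm must keep a piercing set for the objects seen so far, and it may never discard a point. When the points must come from a prescribed finite set $\X$, the problem is called \emph{online hitting set}. When, in addition, every object contains an $\varepsilon$ fraction of $\X$, it is called \emph{online $\varepsilon$-net}~\cite{BDS}.

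Nested intervals show that no bounded competitive ratio is possible unless the sizes are restricted, say to $[1,M]$. For fat objects, the ratio is then $\Theta(\log M)$~\cite{DJKS,DMS}. The upper bound comes from counting scales: an optimal point sees $O(\log M)$ scales, and the algorithm pays a constant for each.

\paragraph{Beyond Fat Objects.}
A box has a separate scale in each coordinate, so counting scales gives only $O(\log^d M)$. The general algorithm of Alon et al.~\cite{AAABN}, run on a grid, gives $O(\log^2M)$. To our knowledge, this was the best bound for arbitrary boxes, even in the plane. Alefkhani et al.~\cite{AKM} asked whether rectangles admit a logarithmic ratio. Bhore, Dey and Singh~\cite{BDS} took up the problem for axis-aligned boxes and ellipsoids in $\IR^d$. They obtained $O(\log M)$ under the assumption that the longest and shortest sides of each object differ by a constant factor. We show that, for boxes, this assumption can be removed exactly when $d\le2$, and we find the correct bound in the remaining dimensions.

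\subsection{Related Work}

\paragraph{$\varepsilon$-net.}
Set systems of bounded VC-dimension have $\varepsilon$-nets of size $O(\frac1\varepsilon\log\frac1\varepsilon)$~\cite{HW}. Aronov et al.~\cite{AES} improved this to $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ for boxes in $\IR^2$ and $\IR^3$. Pach and Tardos~\cite{PT}, building on~\cite{CPST}, proved a matching lower bound. For \emph{weak} nets, whose points may lie anywhere, Ezra~\cite{Ezra} extended the upper bound to every fixed dimension.

\paragraph{Piercing Set.}
Offline piercing of rectangles has advanced very recently. Two preprints give a linear bound on the piercing number in terms of the packing number~\cite{Linear} and a constant-factor approximation~\cite{Const}. Our planar algorithm does not use these results.

\paragraph{Online Piercing \& Hitting.}
Online piercing of unit balls goes back to Charikar et al.~\cite{CCFM}; see also~\cite{DGT}. For hitting sets on $n$ given points, a ratio of $O(\log n)$ is known for intervals, half-planes and unit disks~\cite{ES}, and for arbitrary disks~\cite{BGK,ZCZ}. De et al.~\cite{DST} obtained $O(\varrho\log n)$ for rectangles of aspect ratio at most $\varrho$. For bounded VC-dimension, Bhore et al.~\cite{BGK} obtained $O(\log n\log(\OO\cdot\log n))$, which is still of order $\log^2 n$ when $\OO$ is large. For abstract set systems, Levin~\cite{Levin} showed that the bound of Alon et al.\ is nearly optimal even for randomized algorithms.

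\subsection{Our Contributions.}

\paragraph{Online piercing set in the plane.}
We give a deterministic algorithm with the optimal ratio $O(\log M)$ for all axis-aligned rectangles with sides in $[1,M]$ (Theorem~\ref{thm:plane}). The algorithm records how earlier rectangles shrank in each coordinate and uses these records to skip scales. A record can be misleading, and the algorithm cannot tell when. We show that it suffices to discard every record after a constant number of uses.

\paragraph{Online piercing set in higher dimensions.}
For every fixed $d\ge3$, we prove that the optimal randomized ratio for axis-aligned boxes, and for axis-aligned ellipsoids, is $\Theta(\log M\log\log M)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound is the main part, and it faces two obstacles. First, the algorithm may use any point of space, so lower bounds for hitting sets do not apply. Second, a configuration that costs a factor of $\log\log M$ occupies $(\log M)^{\Omega(1)}$ bits of the coordinates, and we must fit $\Omega(\log M)$ such configurations into $O(\log M)$ bits.

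\paragraph{Online weak $\varepsilon$-net.}
For boxes, the optimal ratio is $\Theta(\log\frac1\varepsilon)$ when $d\le2$, and the optimal randomized ratio is $\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ when $d\ge3$ (Corollary~\ref{cor:net}). These bounds compare the algorithm with the optimum of the actual input, and they hold for arbitrarily small $\varepsilon$.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The dimension $d$ is fixed, hidden constants may depend on it, and $M$ is sufficiently large. All boxes and ellipsoids are closed and axis-aligned. The \emph{sides} of an ellipsoid are those of its bounding box. Every side of every input object has length in $[1,M]$, and $M$ is known in advance.

\paragraph{Online Piercing Set.}
For a finite input sequence, $\OO$ is the minimum size of a piercing set, and $\alg$ is the number of points placed by the algorithm. The competitive ratio is the supremum of $\EE[\alg]/\OO$ over all inputs. The input does not depend on the random choices of the algorithm.

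A lower bound of $\Omega(\log M)$ is known in every dimension~\cite{DMS}. On the line, present $[0,M]$, then a random one of its two outer thirds, and so on. Here $\OO=1$, while each point of the algorithm serves at most two of the intervals in expectation. Products with a unit cube give the bound in $\IR^d$.

\paragraph{Bounded Domain.}
Partition space into cubes of side $M$. For each cube, run a separate copy of the algorithm on the objects centered in it. A point pierces objects of at most $3^d$ copies. Hence, for upper bounds, we may assume that all objects lie in $[0,2^L]^d$, where $L=\lceil\log M\rceil+1$.

\begin{theorem}[$\varepsilon$-net theorem~\cite{HW,BEHW}]\label{thm:net}
Consider a finite family of events of VC-dimension at most $\Delta$, each of probability at least $\varepsilon$. A sample of $O(\frac\Delta\varepsilon\log\frac2\varepsilon+\frac1\varepsilon\log\frac2\gamma)$ independent points meets all of them with probability at least $1-\gamma$.
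\end{theorem}

\section{Online Piercing Set Problem}

Section~\ref{sec:plane} treats rectangles. Section~\ref{sec:upper} gives the algorithm for higher dimensions, and Section~\ref{sec:lower} shows that it is optimal. The three sections can be read independently.

\subsection{Online Piercing Set for Axis-aligned Rectangles in $\IR^2$}\label{sec:plane}

\paragraph{Dyadic hulls.}
The \emph{dyadic intervals} are the intervals $[i2^j,(i+1)2^j]\subseteq[0,2^L]$ with integers $i,j\ge0$. They form a binary tree, in which an interval of length $2^j$ has \emph{depth} $L-j$. A \emph{dyadic rectangle} is a product of two dyadic intervals. The \emph{hull} of an input rectangle is the smallest dyadic rectangle containing it. To \emph{buy} a dyadic rectangle is to place nine points: its vertices, the midpoints of its sides, and its center.

\begin{observation}\label{obs:buy}
If a dyadic rectangle $D$ lies in the hull of $\sigma$ and intersects $\sigma$, then buying $D$ pierces $\sigma$.
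\end{observation}
\begin{proof}
Project on one axis, and let $I$, $u$ and $u'$ be the projections of $\sigma$, of its hull, and of $D$. By minimality of $u$, and since $I$ has length at least $1$, the interval $I$ contains the midpoint of $u$. If $u'=u$, we are done. Otherwise, this midpoint is not interior to $u'$. Since $I$ meets $u'$, it contains an endpoint of $u'$.
\end{proof}

\paragraph{Requests and links.}
A \emph{request} is the hull of a rectangle that is unpierced on arrival. Suppose that a request $u\times v$ is preceded by a request $u\times v'$ with $v'\supsetneq v$, and take the smallest such $v'$. Then $u\times v$ creates the \emph{vertical link} $(u;\,v'\to v)$. \emph{Horizontal links} are defined by exchanging the coordinates. Each link may be used $C=320$ times, after which it is \emph{exhausted}.

\paragraph{Jumps.}
The \emph{vertical jump} from a request $u\times v$ starts with $y=v$ and makes up to five \emph{hops}. A hop considers the unexhausted vertical links $(u';\,s\to e)$ with
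\[
u'\supseteq u\qquad\text{and}\qquad s\supseteq y\supsetneq e .
\]
If there is none, the jump ends. Otherwise, the hop uses one whose interval $e$ is deepest, and sets $y=e$. The jump returns the final $y$. The \emph{horizontal jump} is symmetric and returns an interval $x\subseteq u$. We call $x\times y$ the \emph{target} of the request.

\paragraph{Online algorithm.}
For each request, \textsc{Algo-Jump} buys the request and its target; see Algorithm~\ref{alg:jump}.

\begin{algorithm}[ht]
\caption{\textsc{Algo-Jump} for axis-aligned rectangles}\label{alg:jump}
\begin{algorithmic}[1]
\While{a rectangle $\sigma$ arrives}
\If{$\sigma$ is not pierced}
\State Let $u\times v$ be the hull of $\sigma$.
\State Make both jumps from $u\times v$ to find its target $x\times y$.
\State Buy $u\times v$ and $x\times y$.
\State Create the links of $u\times v$, if any.
\EndIf
\EndWhile
\end{algorithmic}
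\end{algorithm}

\paragraph{Correctness.}
By Observation~\ref{obs:buy}, buying the hull of $\sigma$ pierces $\sigma$. Each step scans the stored points, requests and links a constant number of times, so it takes polynomial time.

\begin{theorem}\label{thm:plane}
For piercing axis-aligned rectangles in $\IR^2$ with sides in $[1,M]$ and arbitrary aspect ratios, the deterministic algorithm \textsc{Algo-Jump} has competitive ratio $O(\log M)$.
\end{theorem}

\begin{proof}
Fix the input, and let $N$ be the number of requests. Then $\alg\le18N$. Let $S$ be the set of dyadic unit squares that contain a point of a fixed optimal solution, so $|S|\le4\,\OO$. The \emph{trace} $\tr(D)$ of a dyadic rectangle $D$ is the set of squares of $S$ contained in $D$. Every input rectangle intersects a square in the trace of its hull. In particular, requests have nonempty traces.

For a nonempty trace $T$, the \emph{class} of $T$ consists of the dyadic rectangles with trace $T$. They contain a common unit square, so each is determined by the depths of its two intervals. We call these depths its \emph{column} and its \emph{row}, respectively. One member of the class \emph{dominates} another if its column and its row are both at least as large, that is, if it is contained in the other. Observation~\ref{obs:buy} gives the following property.
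\begin{equation}\label{eq:dom}
\text{A request is never dominated by a previously bought rectangle of its class.}\tag{$*$}
\end{equation}

Let $\gamma_T$ be the number of columns plus the number of rows that occur in the class of $T$. The rows are consecutive integers, and so are the columns. Indeed, every dyadic rectangle between a member of the class and the smallest dyadic rectangle containing $T$ is again a member. For fixed $u$, the nonempty traces of the rectangles $u\times v$ form a laminar family, so there are at most $2|\tr(u\times[0,2^L])|$ of them. Each square lies in $L+1$ such strips. Counting rows in the same way, we get
\[
\Gamma:=\sum_T\gamma_T\le4(L+1)|S| .
\]
It remains to show that $N=O(\Gamma)$.

Call a vertical link $(u';\,s\to e)$ \emph{safe} if $\tr(u'\times s)=\tr(u'\times e)$, and similarly for horizontal links. A hop along a safe link does not change $\tr(u\times y)$, because $u\subseteq u'$ and $s\supseteq y\supseteq e$. Since $x\times y=(x\times v)\cap(u\times y)$, a request that uses only safe links has its target in its own class. Call a request \emph{good} if
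\begin{enumerate}
\item[(i)] among the requests of its class, it is neither the first in its column nor the first in its row;
\item[(ii)] its two jumps use only safe links; and
\item[(iii)] the links that it creates are never exhausted.
\end{enumerate}
All other requests are \emph{bad}.

\begin{lemma}\label{lem:bad}
There are at most $(C+1)\Gamma+10N/C$ bad requests.
\end{lemma}
\begin{proof}
At most $\Gamma$ requests violate (i). Suppose that a request $R$ is preceded by a request $R'$ of the same class and column. By~\eqref{eq:dom}, $R'$ strictly contains $R$. So $R$ creates a vertical link, which starts at an earlier request lying between $R'$ and $R$. That request belongs to the same class, so the link is safe. The same holds for rows. Hence at most $\Gamma$ links are unsafe, and at most $C\Gamma$ requests violate (ii). Finally, there are at most $10N$ hops, so at most $10N/C$ links are exhausted.
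\end{proof}

\begin{lemma}\label{lem:class}
If the class of $T$ has $\beta$ bad requests, then it has at most $16\beta+5\gamma_T$ requests.
\end{lemma}
\begin{proof}
In this proof, all requests belong to the class of $T$. At any moment, the \emph{corners} are the past requests that no other past request dominates. We list them by increasing column, which is also by decreasing row.

Consider the arrival of a good request $R$. Let $R^-$ be the last corner with row at least $\row(R)$, and let $R^+$ be the first corner with column at least $\col(R)$. Both exist by (i). By~\eqref{eq:dom}, we have $\col(R^-)<\col(R)$ and $\row(R^+)<\row(R)$. So $R^-$ precedes $R^+$ in the list, and $R$ dominates every corner strictly between them. The corners from $R^-$ to $R^+$, inclusive, are the \emph{neighbors} of $R$. The neighbor that arrived most recently is the \emph{parent} of $R$.

\begin{claim}\label{cl:parent}
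A request $Z$ is the parent of at most three good requests.
\end{claim}
\begin{proof}
It lies strictly between $R^-$ and $R^+$ for at most one $R$, since it then ceases to be a corner. Suppose that $Z=R^-$ and also $Z=Q^-$ for a later good request $Q$. When $Q$ arrives, let $Y$ be the corner that follows $Z$ in the list. It is a neighbor of $Q$, and it has the largest row among past requests with column greater than $\col(Z)$. Thus $\row(Y)\ge\row(R)$. If $Y$ had arrived before $R$, it would have been a corner then, contradicting $Z=R^-$. So $Y$ is more recent than $Z$, and $Z$ is not the parent of $Q$. The case $Z=R^+$ is symmetric.
\end{proof}

We now color the rows and columns of the class. Initially all are blank. Each good request $R$ paints with its own color the rows $r$ and the columns $c$ that satisfy
\[
\row(R^+)<r\le\row(R),\qquad \col(R^-)<c\le\col(R),
\]
overwriting earlier colors. Note that $\row(R^+)$ is the largest row of an earlier request with column at least $\col(R)$. Therefore, whenever a request $Y$ paints a row $r$:
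\begin{enumerate}
\item[(a)] no request before $Y$ has both column at least $\col(Y)$ and row at least $r$;
\item[(b)] the vertical link of $Y$ starts at a row less than $r$ and ends at $\row(Y)\ge r$.
\end{enumerate}

Call a good request \emph{regular} if its parent is good and it paints no blank row or column. By Claim~\ref{cl:parent}, at most $3\beta+\gamma_T$ good requests are not regular.

\begin{claim}\label{cl:six}
A regular request $R$ paints over six distinct colors in its rows, or over six distinct colors in its columns.
\end{claim}
\begin{proof}
Let $Z$ be the parent of $R$. The target of $Z$ belongs to the class, so by~\eqref{eq:dom} it does not dominate $R$. By symmetry, assume that the row of this target is less than $\row(R)$.

Take a row $r$ with $\row(Z)<r\le\row(R)$. As $\row(Z)\ge\row(R^+)$, this row is painted by $R$. Let $Y_r$ be its previous painter. We show that $Y_r$ arrived before $Z$. When $R$ arrives, let $Y'$ be the last corner with row at least $r$. It is a neighbor of $R$, and $\col(Y')\ge\col(Y_r)$. By (a), $Y'$ did not arrive before $Y_r$. By the choice of the parent, $Y'$ did not arrive after $Z$. Also $Y_r\ne Z$, since $\row(Y_r)\ge r>\row(Z)$. So $Y_r$ arrived before $Z$.

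Now~\eqref{eq:dom}, applied to $Z$, gives $\col(Y_r)<\col(Z)$. By (b) and (iii), the link of $Y_r$ is available to the vertical jump of $Z$ if that jump stands at row $r-1$. Here we use that the jump stays within the class, by (ii). The next hop then reaches row at least $\row(Y_r)$.

The jump stays at rows less than $\row(R)$, so it never runs out of links. It therefore visits six rows $\row(Z)=b_0<b_1<\dots<b_5<\row(R)$. For $i<5$, we have
\[
\row(Y_{b_i+1})\le b_{i+1}<\row(Y_{b_{i+1}+1}).
\]
Hence the rows $b_0+1,\dots,b_5+1$ have distinct colors when $R$ arrives.
\end{proof}

Let $\Phi$ count the pairs of adjacent rows, and of adjacent columns, that have different colors, where blank counts as a color. Initially $\Phi=0$. Painting an interval removes all such pairs inside it and creates at most two. So every good request increases $\Phi$ by at most $4$, and by Claim~\ref{cl:six} a regular request decreases it by at least $5-4=1$. Thus there are at most $4(3\beta+\gamma_T)$ regular requests, and at most $\beta+5(3\beta+\gamma_T)$ requests in all.
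\end{proof}

Summing Lemma~\ref{lem:class} over the classes and applying Lemma~\ref{lem:bad}, we obtain
\[
N\le16(C+1)\Gamma+\frac{160N}{C}+5\Gamma=\frac N2+O(\Gamma).
\]
Hence $\alg\le18N=O(\Gamma)=O(\log M)\cdot\OO$.
\end{proof}

\subsection{Online Piercing Set for Boxes and Ellipsoids in $\IR^d$}\label{sec:upper}

The algorithm of this section combines the weight doubling of Alon et al.~\cite{AAABN} with the idea, from~\cite{AES,Ezra}, of oversampling slightly and then repairing the rare failures.

\paragraph{Grid.}
Let $\X$ be the grid of spacing $h=1/(2dM)$ in $[0,2^L]^d$. Then $\log|\X|=O(\log M)$. An input object containing a point $p$ also contains a point of $\X$ within distance $2\sqrt d\,h$ of $p$. This is clear for boxes. All radii of curvature of an input ellipsoid are at least $(1/2)^2/(M/2)=1/(2M)$. By Blaschke's rolling theorem, the ellipsoid is a union of balls of radius $\sqrt d\,h\le1/(2M)$, and each such ball contains a grid point. So the input can be pierced by a set $S\subseteq\X$ with $|S|=O(\OO)$.

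\paragraph{Anchors.}
Suppose that the $i$th side of $\sigma$ has length in $[2^{j_i},2^{j_i+1})$. Then $\sigma$ contains a box with sides $2^{j_i}/d$, and hence a point of the lattice $\prod_i(2^{j_i}/d)\IZ$. Fix one such point as the \emph{anchor} of $\sigma$. The objects containing any given point have at most
\[
D=(4d+1)^d(\lfloor\log M\rfloor+1)^d
\]
distinct anchors.

\paragraph{Online algorithm: \textsc{Algo-Anchor}.}
Give each $z\in\X$ the weight $\omega(z)=1/|\X|$. Draw a Poisson process on $\X\times[0,\infty)$ with rate $\lambda=C'\log D$ on each half-line, where $C'$ is a large constant. When $\sigma$ arrives, do the following, whether or not it is already pierced.
\begin{enumerate}
\item While $\omega(\sigma\cap\X)<1$, double the weights of the points of $\sigma\cap\X$.
\item Place every $z\in\X$ for which $\{z\}\times[0,\omega(z)]$ contains a point of the process.
\item If $\sigma$ is still not pierced, place its anchor.
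\end{enumerate}

\begin{theorem}\label{thm:upper}
For piercing axis-aligned boxes or ellipsoids in $\IR^d$ with sides in $[1,M]$, \textsc{Algo-Anchor} has expected competitive ratio $O(\log M\log\log M)$.
\end{theorem}
\begin{proof}
The weights depend only on the input. Each doubling adds less than $1$ to the total weight, and doubles the weight of a point of $S$ whose weight was less than $1$. So the final total weight is $W\le1+|S|(\log|\X|+1)=O(\log M)\cdot\OO$. Step~2 places at most $\lambda W$ points in expectation.

For the $t$th object $\sigma_t$, let $\omega_t$ be the weights after Step~1, and put
\[
\hat\sigma_t=\{(z,y): z\in\sigma_t\cap\X,\ 0\le y\le\omega_t(z)\}.
\]
This set has total length at least $1$. It is the intersection of $\sigma_t\times[0,\infty)$ with a member of a nested family. Boxes and ellipsoids have bounded VC-dimension, so the sets $\hat\sigma_t$ induce $r^{O(1)}$ subsets on any $r\ge2$ points. Hence their VC-dimension is also $O(1)$.

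For an anchor $c$ of some input object, let $U_c$ be the union of the sets $\hat\sigma_t$ with anchor $c$, and let $\mu_c\ge1$ be its total length. Then $\sum_c\mu_c\le DW$. So there are at most $DW$ anchors, and at most $W$ of them have $\mu_c>D$.

Suppose that $\mu_c\le D$. Except with probability $e^{-\lambda/8}$, the process has at least $\lambda\mu_c/2$ points in $U_c$. Given their number, these points are independent and uniform. Apply Theorem~\ref{thm:net} with $\varepsilon=1/\mu_c$ and $\gamma=1/(2D)$. For large $C'$, with probability at least $1-1/D$ the process meets every $\hat\sigma_t$ with anchor $c$, and then Step~3 never places $c$. Thus Step~3 places at most $2W$ points in expectation, and $\EE[\alg]\le(\lambda+2)W$.
\end{proof}

\subsection{Lower Bound for Boxes and Ellipsoids in $\IR^d$, $d\ge3$}\label{sec:lower}

We first build a configuration on which the algorithm loses a factor $q$, even though it may place points anywhere. We then overlay many copies of this configuration and present them in rounds. Each round reveals one new random bit, which makes half of the algorithm's useful points useless. Amplification by random bits also appears in lower bounds for online set cover~\cite{Korman,Levin}. There, each round has its own copy of the inner instance. Here the copies must share their coordinates, because we can afford only $O(1)$ new bits per round.

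\paragraph{From strings to geometry.}
We work with \emph{triples} $(x,y,z)$ of binary strings of fixed lengths, each at most $\Lambda$. A \emph{string box} is the set of triples that extend three given prefixes.

\begin{lemma}\label{lem:embed}
Let $d\ge3$ and $M\ge(3d)^\Lambda$. An online piercing algorithm for boxes, or for ellipsoids, in $\IR^d$ with sides in $[1,M]$ yields an algorithm for piercing string boxes with no larger competitive ratio.
\end{lemma}
\begin{proof}
The \emph{core} of an interval is the concentric interval that is $d$ times shorter. Let $I(\emptyset)=[0,M]$, and let $I(\alpha0)$ and $I(\alpha1)$ be the two outer thirds of the core of $I(\alpha)$. Represent the string box with prefixes $\alpha,\beta,\gamma$ by the box $I(\alpha)\times I(\beta)\times I(\gamma)\times I(\emptyset)^{d-3}$, or by its inscribed ellipsoid. Either object has sides in $[1,M]$ and contains the product of the cores.

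The center of the object representing a single triple lies in the objects of all string boxes containing that triple. So the optimum does not increase. Conversely, given a point of $\IR^d$, take for each of its first three coordinates the longest string whose interval contains that coordinate, and pad it arbitrarily. The resulting triple lies in every string box whose object contains the point.
\end{proof}

\subsubsection{A Configuration That Resists Arbitrary Points}

For an integer $w\ge1$, set
\[
q=2^w,\qquad \delta=4^{-q}/8,\qquad J=32q4^q,\qquad s=J+w,\qquad m=q/\delta .
\]
Let $A=\IF_2^s$, viewed as the set of strings of $s$ bits. The next lemma is a variant, with exact partitions, of the random construction of Pach and Tardos~\cite[Lemma~3.1]{PT}.

\begin{lemma}\label{lem:PT}
There is a bijection $e:A\to A$ with the following properties. For $j\in[J]$, let $\mathcal P_j$ be the partition of the elements $u\in A$ according to the first $j$ bits of $e(u)$ and the first $J-j$ bits of $u$.
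\begin{enumerate}
\item[(a)] Every part of every $\mathcal P_j$ has exactly $q$ elements.
\item[(b)] If $Q\subseteq A$ and $|Q|\le|A|/4$, then a uniformly random part of a uniformly random $\mathcal P_j$ is disjoint from $Q$ with probability at least $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose the bits of $e$ in order. We maintain that each of the $2^J$ possible pairs of prefixes belongs to exactly $q$ elements, which is true for $j=0$. In step $j$, group the elements by the first $j-1$ bits of $e(u)$ and the first $J-j$ bits of $u$. Each group has $2q$ elements. Independently in each group, give a uniformly random half the next bit $0$, and the other half the bit $1$. After step $J$, use the last $w$ bits to make $e$ a bijection. This proves (a).

Fix $Q$. In every step, at least $|A|/(4q)$ of the $|A|/(2q)$ groups contain at most $q$ elements of $Q$. Given the earlier steps, each such group independently yields a part disjoint from $Q$ with probability at least $1/\binom{2q}{q}\ge4^{-q}$. So the number of these parts stochastically dominates a binomial variable with mean $J|A|4^{-q}/(4q)=8|A|$. By Chernoff's bound, it is less than $4|A|=\delta J|A|/q$ with probability at most $e^{-|A|}$. A union bound over at most $2^{|A|}$ sets $Q$ proves (b).
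\end{proof}

\paragraph{The configuration.}
Let $\mathcal U=A^m$. Represent $u=(u_1,\dots,u_m)\in\mathcal U$ by the triple
\[
X(u)=e(u_1)\cdots e(u_m),\qquad Y(u)=u_1\cdots u_m,\qquad Z(u)=u_m\cdots u_1 .
\]
A \emph{type} is a pair $(\kappa,j)\in[m]\times[J]$. A \emph{box of type $(\kappa,j)$} is given by the prefixes of $X(u)$, $Y(u)$ and $Z(u)$, for some $u$, of respective lengths
\[
(\kappa-1)s+j,\qquad(\kappa-1)s+J-j,\qquad(m-\kappa)s .
\]
Such a box fixes $u_i$ for all $i\ne\kappa$, and confines $u_\kappa$ to one part of $\mathcal P_j$. So each type has $|\mathcal U|/q$ pairwise disjoint boxes, and each box contains the triples of exactly $q$ elements of $\mathcal U$.

\begin{lemma}\label{lem:rigid}
Let $H$ be any set of at most $|\mathcal U|/8$ triples of strings of length $sm$. Let $K\subseteq[m]$ with $|K|\ge m/2$. For a uniformly random type in $K\times[J]$, the expected number of boxes of that type that avoid $H$ is at least $\frac\delta4\cdot\frac{|\mathcal U|}q$.
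\end{lemma}
\begin{proof}
Every triple can be written uniquely as $(X(u),Y(u'),Z(u''))$. Its \emph{defect} is the least $i$ with $u_i\ne u'_i$, if there is one. Suppose that the triple lies in a box of type $(\kappa,j)$. Then $u_i=u'_i$ for all $i<\kappa$. If its defect is not $\kappa$, then also $u_\kappa=u'_\kappa$, and the same box contains the triple of
\[
(u_1,\dots,u_\kappa,u''_{\kappa+1},\dots,u''_m)\in\mathcal U .
\]
This element does not depend on $j$. So, for fixed $\kappa$, we may replace the triples of $H$ whose defect is not $\kappa$ by at most $|\mathcal U|/8$ elements of $\mathcal U$.

Fixing all entries except the $\kappa$th splits $\mathcal U$ into copies of $A$. At least half of these copies contain at most $|A|/4$ of the replacements. By Lemma~\ref{lem:PT}, the replacements miss at least a $\delta/2$ fraction of the boxes of type $(\kappa,j)$, on average over $j$.

Each triple with defect $\kappa$ lies in at most one box of type $(\kappa,j)$. A triple has at most one defect. So, on average over $\kappa\in K$, the number of such triples is at most $|H|/|K|\le|\mathcal U|/(4m)=\frac\delta4\cdot\frac{|\mathcal U|}q$. Subtracting proves the lemma.
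\end{proof}

\subsubsection{Overlaying the Configurations}

Let $\rho=sm$, let $\ell\ge\rho$ be a power of two, and let $n=\rho\ell$. A \emph{round} is a pair $(i,a)$ with $0\le i<\rho$ and $0\le a<n$. Rounds are ordered lexicographically. With the round $(i,a)$ we associate
\[
b=i\ell\qquad\text{and}\qquad c=2n-1-a-b\ \ge\ \ell .
\]

\paragraph{Layout of the strings.}
As in Faure's low-discrepancy constructions~\cite{Faure}, we expand one polynomial at several places. Let $f(t)=\sum_{r<2n}f_rt^r$ have coefficients in the $\IF_2$-vector space $\mathcal U$, and write $f(t+1)=\sum_rg_rt^r$. The strings have the layout
\begin{align*}
x&=\xi_0\,X(f_0)\ \xi_1\,X(f_1)\ \cdots\ \xi_{n-1}\,X(f_{n-1}),\\
y&=\eta_0\,Y(g_0)\ \eta_1\,Y(g_1)\ \cdots\ \eta_{n-1}\,Y(g_{n-1}),\\
z&=\zeta_0\,Z(f_{2n-1})\ \zeta_1\,Z(f_{2n-2})\ \cdots\ \zeta_{2n-1}\,Z(f_0).
\end{align*}
The strings $\xi_r,\eta_r,\zeta_r$ consist of \emph{tag bits}, indexed from $0$. Each $\xi_r$ and each $\zeta_r$ has $\rho$ bits. The string $\eta_r$ has $n$ bits if $\ell$ divides $r$, and is empty otherwise. All three strings have length at most
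\[
\Lambda=4n\rho=4\rho^2\ell .
\]
The algorithm may use arbitrary triples of these lengths. Only the offline solution will be built from polynomials.

\paragraph{Cells.}
A \emph{cell} of round $(i,a)$ is a string box whose three prefixes end just after $\xi_a$, $\eta_b$ and $\zeta_c$. The number of tag bits that it prescribes is
\[
P=\rho(a+1)+n(i+1)+\rho(c+1)=\rho(2n+1)+n,
\]
which is the same in every round. The cell also prescribes $f_0,\dots,f_{a-1}$, then $g_0,\dots,g_{b-1}$, and the top $c$ coefficients of $f$. These $2n-1$ values all vanish exactly when $f=u\,t^a(t+1)^b$ for some $u\in\mathcal U$. Counting dimensions, every choice of the values is attained. Hence the polynomials consistent with a given cell are
\begin{equation}\label{eq:coset}
f=f^*+u\,t^a(t+1)^b,\qquad u\in\mathcal U,
\end{equation}
where we normalize $f^*$ so that $f^*_a=0$.

For such an $f$, the three blocks that follow the prefixes of the cell are $X(u)$, $Y(u+g^*_b)$ and $Z(u+f^*_{a+b})$, where $g^*_b$ is the coefficient of $t^b$ in $f^*(t+1)$. The maps $Y$ and $Z$ are linear, and bitwise addition of a fixed string maps prefixes to prefixes. Thus every cell contains a copy of the configuration. It has its own boxes of each type, and Lemma~\ref{lem:rigid} applies to the triples in the cell.

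Since $\ell$ is a power of two, $(t+1)^b=(t^\ell+1)^i$. So~\eqref{eq:coset} also gives the following.

\begin{observation}\label{obs:const}
Among the polynomials consistent with a cell of round $(i,a)$, we have $f_a=u$, and $f_{a'}$ is constant whenever $0<|a'-a|<\ell$.
\end{observation}

\paragraph{Checks.}
For each round $(i,a)$, the \emph{check} $(i,a)$ consists of the three tag bits
\[
\xi_a[i],\qquad\eta_b[a],\qquad\zeta_{c-\ell+1}[i].
\]
Different checks have disjoint bits. The cells of a round $(i',a')$ prescribe all three bits exactly when
\[
a'\ge a,\qquad i'\ge i,\qquad (a'-a)+(i'-i)\ell\le\ell-1,
\]
that is, when $i'=i$ and $a\le a'<a+\ell$. Call a round $(i,a)$ \emph{eligible} if $a\ge\ell-1$. Its cells fully prescribe exactly $\ell$ checks, namely $(i,a')$ with $a-\ell<a'\le a$. The last $w$ of these are \emph{open} in this round, and the other $\ell-w$ are \emph{enforced}.

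\paragraph{Choice of the rounds.}
Let $V$ be the vector space of assignments to all tag bits in which every check has even parity. For an eligible round, the restriction of $V$ to the $P$ prescribed bits consists of all assignments with even parity on the $\ell$ fully prescribed checks. It has dimension $P-\ell$.

Let $V'$ be spanned by $P-\ell+1$ independent uniform vectors of $V$. Its restriction fails to be this whole space with probability less than $1/2$, by a union bound over nonzero linear functionals. So we can fix $V'$ such that the restriction is the whole space for at least half of the eligible rounds. These are the \emph{played} rounds. There are $\rho(n-\ell+1)\ge\rho n/2$ eligible rounds, so at least $\Lambda/16$ rounds are played.

\paragraph{The random input.}
For each played round $(i,a)$, independently choose a sequence of $m/2$ types $(\kappa_h,j_h)$. Each $\kappa_h$ is uniform among the indices not yet used in this round, and each $j_h$ is uniform in $[J]$. For every $j$, fix a map $\psi_j:A\to\IF_2^w$ that is bijective on each part of $\mathcal P_j$, and define
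\[
\chi_{i,a}(u)=\sum_{h=1}^{m/2}\psi_{j_h}(u_{\kappa_h})\ \in\ \IF_2^w .
\]
The $\kappa_h$ are distinct, so $\chi_{i,a}$ is bijective on the $q$ elements of every box of a chosen type. For all other pairs $(i,a)$, let $\chi_{i,a}=0$.

For each check, choose an independent uniform bit $\tau_{i,a}$, its \emph{secret}. A triple \emph{passes} the check $(i,a)$ if the sum of its three bits modulo $2$ equals
\begin{equation}\label{eq:check}
\tau_{i,a}+\sum_{r=0}^{w-1}\chi_{i,a+r}(f_{a+r})[r].
\end{equation}
Here the values $f_{a+r}$ are decoded from the string $x$, and terms with $a+r\ge n$ are zero.

A check enforced in round $(i,a)$ involves only $f_0,\dots,f_{a-1}$ and the types of earlier rounds. So either all triples of a cell pass it, or none does. A cell is \emph{live} if it passes all checks enforced in its round. Every played round has exactly
\[
G=|\mathcal U|^{2n-1}\,2^{P-(\ell-w)}
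\]
live cells, and they do not depend on the types chosen for that round.

The input goes through the played rounds in order. Each has $m/2$ \emph{stages}. Stage $h$ presents, in lexicographic order, all boxes of type $(\kappa_h,j_h)$ in all live cells. Thus each stage consists of
\[
k=G|\mathcal U|/q=|\mathcal U|^{2n}\,2^{P-\ell}
\]
pairwise disjoint boxes.

\begin{theorem}\label{thm:lower}
Let $d\ge3$. Every deterministic or randomized online algorithm for piercing axis-aligned boxes in $\IR^d$ with sides in $[1,M]$ has competitive ratio $\Omega(\log M\log\log M)$. The same holds for axis-aligned ellipsoids.
\end{theorem}

\begin{proof}
We analyze the random input above and choose the parameters at the end.

\begin{lemma}\label{lem:opt}
Every outcome of the random input has $\OO\le2k$.
\end{lemma}
\begin{proof}
For each polynomial $f$ and each $v\in V'$, form a triple as follows. Take the blocks from $f$ and the tag bits from $v$. Then flip $\xi_a[i]$ for every check $(i,a)$ for which~\eqref{eq:check} equals $1$. This gives at most $|\mathcal U|^{2n}2^{P-\ell+1}=2k$ triples.

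Consider a box presented in round $(i,a)$. It prescribes $P$ tag bits and is consistent with $q$ polynomials. For the open check $(i,a-r)$, where $0\le r<w$, the value~\eqref{eq:check} is $\chi_{i,a}(f_a)[r]$ plus a term that is constant on these polynomials, by Observation~\ref{obs:const}. Since $\chi_{i,a}$ is bijective on the box, one of the $q$ polynomials, say $f$, makes all $w$ open checks pass with the prescribed tag bits. The enforced checks pass because the cell is live.

Now apply to the prescribed tag bits the flips determined by $f$. The resulting assignment has even parity on all $\ell$ fully prescribed checks. As the round is played, it is the restriction of some $v\in V'$. The triple formed from $f$ and $v$ lies in the box.
\end{proof}

Fix a deterministic algorithm for string boxes. For a played round $R$, let $H_R$ be the number of triples that the algorithm has placed by the end of $R$ and that lie in the live cells of $R$.

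\begin{lemma}\label{lem:round}
$\EE[H_R]\ge qk/32$ for every played round $R$.
\end{lemma}
\begin{proof}
Let $\theta=qk/16=G|\mathcal U|/16$. Condition on all secrets and on all types before some stage of $R$. This determines the live cells and the triples placed so far. Suppose that at most $\theta$ of these triples lie in live cells. Then at least $G/2$ live cells contain at most $|\mathcal U|/8$ triples each. At least $m/2$ indices $\kappa$ are still unused. By Lemma~\ref{lem:rigid}, the expected number of boxes of this stage that are unpierced when it begins is at least
\[
\frac G2\cdot\frac\delta4\cdot\frac{|\mathcal U|}q=\frac{\delta k}8 .
\]
These boxes are disjoint, so each forces a new triple in a live cell.

Let $p=\Pr[H_R\le\theta]$. Before each stage, the supposition above holds with probability at least $p$. Hence $\EE[H_R]\ge p\cdot\frac m2\cdot\frac{\delta k}8=p\theta$. Also $\EE[H_R]\ge(1-p)\theta$. Together these give $\EE[H_R]\ge\theta/2$.
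\end{proof}

\begin{lemma}\label{lem:survive}
$\sum_R\EE[H_R]\le3\,\EE[\alg]$, where the sum is over the played rounds.
\end{lemma}
\begin{proof}
Fix a played round $(i,a)$. Condition on all types, and on the secrets of the checks enforced in played rounds up to and including $(i,a)$. This determines the input through this round, and so the triples placed in it. Consider one of these triples.

A later played round $(i,a+r)$ enforces at least $\min(r,\ell-w)$ checks whose secrets are still uniform and independent. A played round $(i',a')$ with $i'>i$ enforces $\ell-w$ such checks. The triple passes each of them independently with probability $1/2$. So the expected number of sums $H_R$ in which it is counted is at most
\[
1+\sum_{r\ge1}2^{-r}+\rho n\,2^{-(\ell-w)}\le3 .
\]
Here we used $\rho n\le\ell^3\le2^{\ell/2}\le2^{\ell-w}$, which holds because $\ell\ge\rho\ge\max(32,2w)$.
\end{proof}

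By Lemmas~\ref{lem:round} and~\ref{lem:survive}, every deterministic algorithm satisfies
\[
\EE[\alg]\ge\frac13\cdot\frac\Lambda{16}\cdot\frac{qk}{32}=\frac{q\Lambda}{3072}\cdot2k .
\]
Averaging over its random choices, the same holds for a randomized algorithm. By Lemma~\ref{lem:opt}, its ratio on some fixed input is at least $q\Lambda/3072$.

Finally, let $\Lambda_0=\lfloor\log_{3d}M\rfloor$. Choose the largest $w$ with $8\rho^3\le\Lambda_0$. Since $\log\rho=\Theta(q)$, we have $q=\Omega(\log\Lambda_0)$. Choose the largest power of two $\ell$ with $\Lambda=4\rho^2\ell\le\Lambda_0$. Then $\Lambda>\Lambda_0/2$ and $\ell\ge\rho$. Thus $q\Lambda=\Omega(\log M\log\log M)$, and Lemma~\ref{lem:embed} completes the proof.
\end{proof}

\section{Online Weak $\varepsilon$-net}\label{sec:net}

We first state our algorithms for grids. The planar case answers the question of Alefkhani et al.~\cite{AKM}.

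\begin{corollary}\label{cor:grid}
Online hitting set for axis-aligned boxes on the grid $[N]^d$ admits a deterministic $O(\log N)$-competitive algorithm for $d\le2$, and a randomized $O(\log N\log\log N)$-competitive algorithm for every fixed $d$.
\end{corollary}
\begin{proof}
Replace a box whose grid points are $\prod_i\{a_i,\dots,b_i\}$ by $\prod_i[2a_i,2b_i+1]$. The new box has sides in $[1,2N]$. The maps $z\mapsto2z$ and $p\mapsto\lfloor p/2\rfloor$, applied to each coordinate, convert solutions in the two directions. Now apply Theorem~\ref{thm:plane} or Theorem~\ref{thm:upper}.
\end{proof}

In the \emph{online weak $\varepsilon$-net} problem, a finite set $\X\subset\IR^d$ is known in advance. The algorithm must pierce each arriving object that contains at least $\varepsilon|\X|$ points of $\X$. Both the algorithm and the optimum may use any points of $\IR^d$.

\begin{corollary}\label{cor:net}
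For online weak $\varepsilon$-nets of axis-aligned boxes in $\IR^d$, the optimal randomized competitive ratio is $\Theta(\log\frac1\varepsilon)$ for $d\le2$, and $\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ for $d\ge3$. For $d\le2$, it is attained by a deterministic algorithm.
\end{corollary}
\begin{proof}
In each coordinate, sort $\X$ and keep every $\lceil\varepsilon|\X|\rceil$th value. The product of these sets is a grid with at most $1/\varepsilon$ values per axis, and every box that must be pierced contains a grid point. If such a box contains $p$, it contains one of the at most $2^d$ grid points obtained by rounding each coordinate of $p$ up or down. So restricting to the grid increases the optimum by a factor of at most $2^d$, and Corollary~\ref{cor:grid} gives the upper bounds.

For the lower bounds, let $M=\lfloor\varepsilon^{-1/d}\rfloor-1$ and $\X=\{0,\dots,M\}^d$. Then $\varepsilon|\X|\le1$, so every box in $[0,M]^d$ with sides at least $1$ must be pierced. The inputs from Section~\ref{sec:prelim} and Theorem~\ref{thm:lower} are of this form.
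\end{proof}

\begin{remark}
Lemma~\ref{lem:rigid} also has an offline meaning. With the embedding of Lemma~\ref{lem:embed} and $\varepsilon=q/|\mathcal U|$, it gives a point set in $\IR^3$ whose weak $\varepsilon$-nets for boxes have more than $q/(8\varepsilon)=\Omega(\frac1\varepsilon\log\log\frac1\varepsilon)$ points. This matches the upper bound of Ezra~\cite{Ezra}.
\end{remark}

\section{Conclusion}

For axis-aligned boxes of arbitrary aspect ratio, the randomized competitive ratio of online piercing is $\Theta(\log M)$ in dimensions one and two, and $\Theta(\log M\log\log M)$ in every higher fixed dimension. The second bound also holds for axis-aligned ellipsoids.

Three questions remain. For $d\ge3$, our optimal algorithm is randomized, and the deterministic ratio for boxes lies between $\Omega(\log M\log\log M)$ and $O(\log^2M)$. For axis-aligned ellipses in the plane, Observation~\ref{obs:buy} is not available, and a gap of $\log\log M$ remains. Finally, we do not know whether Theorem~\ref{thm:plane} extends to an $O(\log n)$-competitive algorithm for hitting rectangles with an arbitrary prescribed set of $n$ points.

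\end{document}
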